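# A sharp degree threshold for scheduling unit-length jobs with bipartite incompatibility graphs on one fast and many slow machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan scheduling of identical jobs on one machine of speed $s_1$ and $k$ machines of a common speed $s_2$. Jobs that are adjacent in a given bipartite graph must go to different machines. Furmańczyk and Kubale solved this problem when $s_1/s_2$ is large and the degree of the graph is at most the number of machines. We determine how far the degree bound can be raised. Let $D=\frac{k^2}{2}\ln\frac{k}{2e}$, where $k$ is fixed and sufficiently large. For degree at most $(1-k^{-1/3})D$, an optimal schedule can be found in polynomial time, whatever $s_1$ is. For degree at most $(1+k^{-1/3})D$ and $s_1\ge 2ks_2$, there is no polynomial-time $(1+2/k^2)$-approximation algorithm unless NP = RP. We also show that for every $k\ge3$ and $s_1\ge 2ks_2$, the problem is NP-hard to approximate within some constant factor greater than 1 on graphs of degree $O(k^4)$.

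## 1. Introduction

Suppose that a laboratory owns one modern analyzer and several identical old ones. It has to test samples of two kinds, and certain pairs of samples of different kinds must not pass through the same instrument. If every sample has few such conflicts, the work is easy to plan. How many conflicts per sample does it take to make the planning intractable?

Formally, there are $n$ unit-length jobs and $m=k+1$ machines $M_1,\dots,M_m$ with speeds $s_1$ and $s_2=\dots=s_m$. The jobs are the vertices of a bipartite *incompatibility graph* $G$. A schedule is a partition of $G$ into independent sets $I_1,\dots,I_m$, and its length is $\max_i|I_i|/s_i$. We seek the minimum length $C^*_{\max}$. This is the problem $Qm|p_i=1,G=bipartite|C_{\max}$ with one distinguished machine. By the *degree* of a graph we mean its maximum degree.

Furmańczyk and Kubale [7] gave an optimal polynomial algorithm for $m=4$, degree at most 4 and $s_1\ge12s_2$. They indicated an extension to $m$ machines, degree at most $m$ and $s_1\ge m(m+1)s_2$. On the negative side, Bodlaender and Jansen [3] proved that partitioning a bipartite graph into three independent sets of bounded size is NP-complete. Pikies and Furmańczyk [12] showed that for arbitrary speeds no ratio $O(n^{1/2-\varepsilon})$ is achievable unless P = NP. Both reductions use unbounded degrees.

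The closest work on the coloring side is due to Marashdeh [11]. He proved that large bipartite graphs of degree $\Delta$ are equitably $k$-colorable for all $k\ge(4+o(1))\sqrt\Delta$. He also showed that their worst-case equitable chromatic number lies between $\frac13\sqrt{\Delta/\ln\Delta}$ and $(4\sqrt2+o(1))\sqrt{\Delta/\ln\Delta}$. We use two ideas found in his paper. Leftover vertices of one side can be spread, in small groups with overlapping neighborhoods, over classes filled from the other side. Random edges limit the size of such groups. Related arguments for balanced independent sets appear in [2, 4, 6]. These results are extremal and do not say at which degree the problem becomes hard.

We locate this degree up to an additive error $o(k^2)$. Put
$$D=\frac{k^2}{2}\ln\frac{k}{2e},\qquad \eta=k^{-1/3}.$$
In Section 2 we give a deterministic hardness proof for every $k\ge3$, $s_1\ge2ks_2$ and degree $O(k^4)$. In Section 3 we solve the problem for fixed large $k$, every $s_1$ and degree at most $(1-\eta)D$. Section 4 contains the main result: for large $k$ and $s_1\ge2ks_2$, the problem has no approximation scheme at degree $(1+\eta)D$ unless NP = RP. The condition $s_1\ge2ks_2$ covers the speeds for which optimal schedules are obtained in [7]. We close with consequences for equitable coloring.

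## 2. NP-hardness proof

Let $G$ have $kN$ vertices. An *equitable $k$-coloring* of $G$ is a partition into $k$ independent sets of size $N$. A *$z$-near coloring* is a partition into $k$ classes of size $N$, together with a set $Z$ of at most $z$ vertices, such that $I\setminus Z$ is independent for every class $I$.

In the problem GAP$(k,\Delta,c)$ we are given a bipartite graph of degree at most $\Delta$ on $kN$ vertices. We must accept if it has an equitable $k$-coloring and reject if it has no $(cN/k)$-near coloring.

**Lemma 2.1.** *Let $s_1\ge2ks_2$. One call to a $(1+\frac{c}{2k^2})$-approximate scheduling algorithm for bipartite graphs of degree at most $\Delta+2$ solves* GAP$(k,\Delta,c)$.

*Proof.* Attach two new leaves to every vertex of $G$, and put $\varepsilon=c/(2k^2)$. If $G$ is equitably $k$-colorable, then giving all $2kN$ leaves to $M_1$ yields a schedule of length $N/s_2$.

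Conversely, take a schedule of length at most $(1+\varepsilon)N/s_2$ with $z$ original vertices on $M_1$. Their leaves are on the slow machines, which therefore hold at least $kN+z$ jobs. Hence $z\le\varepsilon kN$. Remove these $z$ vertices, and remove from each slow machine the original vertices in excess of $N$. At most $2\varepsilon kN=cN/k$ vertices are removed. Using them to fill the $k$ classes up to size $N$ gives a $(cN/k)$-near coloring of $G$. ∎

We reduce from list coloring. Feige [5] proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$-fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs in five clauses. The next lemma is a gap form of the known hardness of list 3-coloring of bipartite graphs (cf. [9]), obtained with the usual path gadgets.

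**Lemma 2.2.** *There is a constant $\delta>0$, with $1/\delta$ an integer, for which the following problem is* NP*-hard. Given a bipartite graph $K$ of degree at most 5 on $3g$ vertices, with lists $L(v)\subseteq\{1,2,3\}$, distinguish between:*

- *yes-instances, which have a proper coloring from the lists that uses every color exactly $g$ times;*
- *no-instances, in which every proper partial coloring from the lists leaves more than $\delta g$ vertices uncolored.*

*Proof.* Take a formula as above with $\nu$ clauses. Create a vertex with list $\{1,2\}$ for each variable, the two colors standing for the truth values. Create a vertex with list $\{1,2,3\}$ for each clause.

Suppose the $j$th literal of a clause is false when its variable has color $a$. Choose $b\in\{1,2\}\setminus\{j\}$. Join the variable to the clause by a path whose three inner vertices have, in order, the lists
$$\{a,3\},\quad\{3,b\},\quad\{b,j\}.$$
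These vertices can be colored $3,b,j$ whatever the color of the variable, and this is forced if the literal is false. If it is true, they can also be colored $a,3,b$.

The resulting graph is bipartite, has degree at most 5 and has $g\le11\nu$ vertices. Given a satisfying assignment, choose in each clause a true literal, say the $j$th. Use the second coloring on its path and the first on the other two paths, and give the clause color $j$. This is a proper coloring.

Conversely, a clause is satisfied whenever its vertex, its paths and its variables are all properly colored. An uncolored vertex affects at most five clauses. So in the negative case at least $\varepsilon_0\nu/5\ge\varepsilon_0g/55$ vertices stay uncolored.

Let $K$ consist of three copies of this graph, with the colors shifted cyclically from one copy to the next, and take $\delta<\varepsilon_0/55$. ∎

Taking disjoint copies of $K$ preserves both cases. We may thus assume that $g$ is large and divisible by any prescribed constant.

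Both of our reductions embed $K$ in the following *frame*. Let $N\ge12g$ and $1\le t\le N-g$.

- For $i=1,2,3$, add a set $T_i$ of $t$ vertices and a set $U_i$ of $N-g-t$ vertices, all with list $\{i\}$. Together with $V(K)$ they form a set $W$ of size $3N$.
- Add sets $A_0$ and $B_0$ of total size $(k-3)N$, whose vertices have empty lists.
- Let $A$ consist of one side of $K$, the sets $U_i$ and $A_0$. Let $B$ consist of the other side of $K$, the sets $T_i$ and $B_0$.

A pair in $A\times B$ is *free* if the lists of its two vertices are disjoint. For a set $R$ of free pairs, $K+R$ denotes the bipartite graph on $A\cup B$ with edge set $E(K)\cup R$. Adding $T_i\cup U_i$ to the $i$th color class of $K$ shows that

$$\text{for a yes-instance, } W \text{ splits into three independent sets of } K+R \text{ of size } N. \tag{1}$$

We call $R$ *$h$-joining* if it meets every product $X\times Y$ that consists of free pairs and has $|X|,|Y|\ge h$.

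**Lemma 2.3.** *Let $K$ be a no-instance, let $7h\le\delta g$, and let $R$ be $h$-joining. Then $K+R$ has no $h$-near coloring in which, for every $i\in\{1,2,3\}$, some class $I_i$ has at least $N/2$ vertices in $A$ and at least $h$ vertices in $T_i\setminus Z$.*

*Proof.* Suppose it has one. Every vertex of $A$ whose list omits $i$ forms free pairs with all of $T_i$. Hence $I_i\setminus Z$ contains fewer than $h$ such vertices. Consequently it contains at least $N/2-2h-3g\ge h$ vertices of $U_i$. In turn, it contains fewer than $h$ vertices of $B$ whose lists omit $i$.

For $j\ne i$, the set $I_j\setminus Z$ has fewer than $h$ vertices in $U_i$, so the three classes are distinct. The sets $\{v\in I_i\setminus Z: i\in L(v)\}$ are therefore disjoint independent subsets of $W$ of total size at least $3N-7h$. They color all but at most $7h\le\delta g$ vertices of $K$ from the lists, a contradiction. ∎

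**Theorem 2.4.** *There are absolute constants $C,c'>0$ such that, for every $k\ge3$ and all fixed speeds with $s_1\ge2ks_2$, it is* NP*-hard to approximate the optimal schedule within $1+c'/k^2$ on bipartite graphs of degree at most $Ck^4$.*

*Proof.* Take the frame with $N=12g$, $t=g$ and $B_0=\emptyset$. Put $h=\delta g/(7k)$, which we may assume to be an integer.

By Alon [1], for fixed $d\ge3$ and every sufficiently large even order, one can construct in deterministic polynomial time a $d$-regular graph whose nontrivial eigenvalues have absolute value at most $3\sqrt d$. Place such a graph on $A\cup B$. By the expander mixing lemma, it has an edge between any two disjoint $h$-sets as soon as $h/(kN)>3/\sqrt d$. Since $kN/h=84k^2/\delta$, some $d=O(k^4)$ suffices. Let $R$ consist of those edges that are free pairs. Then $R$ is $h$-joining, and $K+R$ has degree at most $d+5$.

For a yes-instance, (1) and a division of $A_0$ into sets of size $N$ give an equitable $k$-coloring.

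For a no-instance, suppose there is an $h$-near coloring. Since $|B|\le6g=N/2$, every class has at least $N/2$ vertices in $A$. For each $i$, some class has at least $(g-h)/k\ge h$ vertices in $T_i\setminus Z$. This contradicts Lemma 2.3.

Thus GAP$(k,d+5,\delta/84)$ is NP-hard, and Lemma 2.1 applies. ∎

## 3. Algorithms for the case of degree at most $(1-\eta)D$

From now on $k$ is sufficiently large. Asymptotic notation refers to $k\to\infty$ and is uniform in $N$ and in the graph. By Stirling's formula,
$$\ln a!=(1+O(1/k))\,D/k\qquad\text{for integers } a=k/2+O(1). \tag{2}$$

We first show how to find a set of vertices with many common non-neighbors.

**Lemma 3.1.** *Let $X,Y$ be the sides of a bipartite graph of degree at most $\Delta$, and let $t\ge0$ be an integer with $t+\Delta<|Y|$. In polynomial time one can find a $t$-set $S\subseteq Y$ such that at least*
$$|X|\exp\left(-\frac{\Delta t}{\max\{|X|,|Y|\}}\cdot\frac{|Y|}{|Y|-t-\Delta}\right)$$
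*vertices of $X$ have no neighbor in $S$.*

*Proof.* Choose $S$ uniformly at random. Since $1-z\ge e^{-z/(1-z)}$ for $0\le z<1$, a vertex of degree $d$ has no neighbor in $S$ with probability
$$\prod_{i=0}^{t-1}\Big(1-\frac d{|Y|-i}\Big)\ge\exp\Big(-\frac{td}{|Y|-t-\Delta}\Big).$$
The average degree in $X$ is at most $\Delta|Y|/\max\{|X|,|Y|\}$, so Jensen's inequality gives the bound in expectation. The conditional expectations are sums of ratios of binomial coefficients. Hence $S$ can be chosen deterministically, one vertex at a time. ∎

The next algorithm moves a surplus of $x$ vertices of $B$ into classes that are otherwise filled from $A$.

**Algorithm 1** (absorbing a surplus)

*Input:* An integer $N\ge k^4$, a number $\Delta\in[D/2,2D]$, and a bipartite graph of degree at most $\Delta$ with sides of sizes $|A|=pN-x$ and $|B|=qN+x$. Here $p\ge1$, $q\ge0$, $p+q\le k$ and $0\le x<N$.

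*Output:* If successful, a partition into $p+q$ independent sets of size $N$.

1. Set $X=A$, $Y=B$ and $w=Nk^{-3/5}$. For $2\le r\le p$ let
$$t_r=\left\lfloor(1-k^{-3/8})\,\frac N\Delta\max\{r-1,q\}\ln(r-1)\right\rfloor.$$
2. For $r=p,p-1,\dots,2$, as long as $x>0$, do the following.
   - If $|Y|\ge w$, choose $S\subseteq Y$ of size $\min\{x,t_r\}$ by Lemma 3.1. Otherwise choose any $S\subseteq Y$ of size $\min\{x,\lfloor(r-2)N/\Delta\rfloor\}$.
   - Form a class from $S$ and $N-|S|$ vertices of $X$ with no neighbor in $S$. Delete this class from $X\cup Y$ and decrease $x$ by $|S|$.
3. If $x=0$, divide each of $X$ and $Y$ into sets of size $N$.

Define
$$\varphi(p,q)=\sum_{j=1}^{p-1}\max\{j,q\}\ln j.$$

**Lemma 3.2.** *Algorithm 1 succeeds if $x=0$ or $x\le(\varphi(p,q)/\Delta-\eta/100)N$.*

*Proof.* Assume $x>0$. At the start of stage $r$ we have $|X|=rN-x\ge(r-1)N$ and $|Y|=qN+x$, for the current value of $x$. Also $|S|=O(N/k)$ and $\Delta\le N/k$.

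We first check that $S$ has at least $N$ non-neighbors in $X$. If $|Y|\ge w$, then
$$\frac{|Y|}{|Y|-|S|-\Delta}=1+O(k^{-2/5})\le\frac1{1-k^{-3/8}},$$
and Lemma 3.1 gives at least $(r-1)Ne^{-\ln(r-1)}=N$ of them. Otherwise there are at least $|X|-\Delta|S|\ge N$. So every stage can be carried out.

It remains to show that $x$ reaches 0. Since $\varphi(p,q)=O(\Delta)$ and $k^{-3/8}=o(\eta)$,
$$\sum_{r=2}^pt_r\ge(\varphi(p,q)/\Delta-o(\eta))N. \tag{3}$$

*Case 1: $q\ge1$.* Then $|Y|\ge w$ throughout, and by (3) the sum of the $t_r$ is at least the initial surplus.

*Case 2: $q=0$.* Now $|Y|=x$. Let $r_0=\lceil k^{3/4}\rceil$. The terms with $r\le r_0$ contribute $O(Nk^{-1/2})=o(\eta N)$ to (3). Hence the terms with $r>r_0$ already sum to at least the initial surplus. It follows that $p>r_0$ and that $x<w$ before stage $r_0$ begins. The stages $r\le r_0$ can absorb
$$\sum_{r=2}^{r_0}\lfloor(r-2)N/\Delta\rfloor=\Omega(Nk^{-1/2}/\ln k)\ge w$$
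vertices, which is enough. ∎

The surplus can be taken on either side of the graph. Below the threshold, one of the two choices always works.

**Lemma 3.3.** *If $N\ge k^4$, every bipartite graph on $kN$ vertices of degree at most $(1-\eta)D$ has an equitable $k$-coloring, and one can be found in polynomial time.*

*Proof.* Put $\Delta=(1-\eta)D$ and let the sides satisfy $|A|\ge|B|$. Write $|B|=qN+x$ and $|A|=pN-x$, with $p+q=k$ and $0\le x<N$. We may assume $x>0$. Then $p\ge q+1$, so $q\le q_0:=\lfloor(k-1)/2\rfloor$.

Algorithm 1 can be run with parameters $(p,q,x)$ or, after exchanging the sides, with $(q+1,p-1,N-x)$. Consider
$$F(q):=\varphi(p,q)+\varphi(q+1,p-1)=(k-1)\ln q!+\sum_{j=q+1}^{k-1-q}j\ln j.$$
For $q<q_0$ we have
$$F(q+1)-F(q)=(k-2-q)\ln(q+1)-(k-1-q)\ln(k-1-q)<0.$$
By (2), $F(q)\ge(k-1)\ln q_0!\ge(1-O(1/k))D$. Thus $F(q)/\Delta\ge1+\eta/2$.

If the condition of Lemma 3.2 failed for both runs, adding the two reverse inequalities would give $1>F(q)/\Delta-\eta/50$, which is false. ∎

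**Algorithm 2** (scheduling below the threshold)

*Input:* An $n$-vertex bipartite graph $G$ of degree at most $(1-\eta)D$, and speeds $s_1$ and $s_2=\dots=s_{k+1}$.

*Output:* An optimal schedule.

1. Find a maximum independent set by bipartite matching [8]. Let $\alpha$ be its size.
2. If $n-\alpha<k^5$, try all feasible assignments of the non-isolated jobs. Complete each by adding the isolated jobs one at a time, each where it finishes earliest. Return the best schedule found.
3. Otherwise choose an integer $y\in[0,\alpha]$ minimizing
$$\max\{y/s_1,\ \lceil(n-y)/k\rceil/s_2\}, \tag{4}$$
and assign $y$ jobs of the maximum independent set to $M_1$.
4. Pad the remaining graph with isolated vertices to order $k\lceil(n-y)/k\rceil$. Color it by Lemma 3.3, discard the padding, and assign the classes to the other machines.

**Theorem 3.4.** *For every fixed sufficiently large $k$ and all speeds $s_1,s_2$, Algorithm 2 finds an optimal schedule in polynomial time on bipartite graphs of degree at most $(1-\eta)D$.*

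*Proof.* If $n-\alpha<k^5$, then $G$ has a vertex cover of size less than $k^5$. It thus has at most $(D+1)k^5$ non-isolated vertices, and Step 2 tries a constant number of assignments. The greedy completion is optimal because the remaining jobs are identical and unconstrained.

Otherwise $\lceil(n-y)/k\rceil\ge k^4$, so Lemma 3.3 applies and the schedule attains the minimum of (4). Any schedule puts some number $y\le\alpha$ of jobs on $M_1$ and has length at least (4). ∎

## 4. Hardness for the case of degree at most $(1+\eta)D$

We now choose the frame so that the surplus is $N/2$ on either side, and we choose $R$ at random. We show that ordinary classes can then absorb only about $(1-\eta)N/2$ vertices, however they are formed. Each set $T_i$ can supply a further $\eta N/5$. Two of these sets are too few and three are enough, so every solution must encode a coloring of almost all of $K$.

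Let $K$ be an instance from Lemma 2.2, and put
$$h=\delta g/7,\qquad N=kh/10,\qquad t=\lfloor\eta N/5\rfloor,\qquad p=\lceil k/2\rceil,\qquad q=\lfloor k/2\rfloor.$$
We may assume that $h$ is a multiple of 20 and that $N\ge k^4$. Both $g$ and $h$ are $O(N/k)=o(\eta N)$. In particular $N\ge12g$. Choose the sizes of $A_0$ and $B_0$ so that
$$|A|=(p-\tfrac12)N,\qquad|B|=(q+\tfrac12)N.$$
Both sides have at most $M=(k+1)N/2$ vertices. Put
$$\Delta=(1+\eta)D,\qquad d=\lfloor\Delta-k^{3/2}\rfloor,\qquad\beta=d/M.$$
Then $\beta=o(1)$ and $\beta h=(10+o(1))\ln k$. Let $R$ contain each free pair independently with probability $\beta$.

Below, $(P,Q)$ stands for either $(A_0,B)$ or $(B_0,A)$. In both cases all pairs between $P$ and $Q$ are free.

**Lemma 4.1.** *With probability at least $1/2$, the following all hold.*

(a) *$R$ is $h$-joining.*

(b) *For both choices of $(P,Q)$, every $j\le k$ and all disjoint sets $Y_1,\dots,Y_j\subseteq Q$ of size at most $h$, at most*
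$$|P|\Big(1-\prod_{i=1}^j(1-\rho_i)\Big)+k^{3/5}N,\qquad\text{where }\rho_i=(1-\beta)^{|Y_i|},$$
*vertices $v\in P$ have the property that some $Y_i$ contains no neighbor of $v$.*

(c) *At most $h/2$ vertices have degree greater than $\Delta-7$ in $R$.*

*Proof.* Each side has at most $(eM/h)^h\le k^{2h}$ subsets of size at most $h$. Thus (a) fails with probability at most $k^{4h}e^{-\beta h^2}\le k^{-5h}$.

For a fixed family in (b), the vertices of $P$ have the stated property independently, each with probability $1-\prod_i(1-\rho_i)$. By Hoeffding's inequality the bound fails with probability at most
$$\exp(-2k^{6/5}N^2/M)\le\exp(-2k^{1/5}N).$$
There are at most $2k\cdot k^{2hk}=2k\exp(20N\ln k)$ families, so (b) fails with probability $o(1)$.

Every degree in $R$ is dominated by a binomial variable with mean $d$. By Chernoff's bound it exceeds $\Delta-7$ with probability at most $\exp(-(k^{3/2}-7)^2/(3d))\le k^{-3}$. The expected number of such vertices is at most $N/k^2$, while $h/2=5N/k$. By Markov's inequality, (c) fails with probability at most $1/(5k)$. ∎

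The next lemma says that on this graph no method absorbs noticeably more than Algorithm 1. To obtain the second-order term of $D$, we bound the classes jointly, using the fact that they compete for the vertices of $P$.

**Lemma 4.2.** *Assume* (b). *Let $I_1,\dots,I_r$ be distinct classes of an $h$-near coloring of $K+R$, and suppose that each set $Y_i=(I_i\cap Q)\setminus Z$ has size at most $h$. Then*
$$\sum_{i=1}^r|Y_i|\le\Big(\frac12-\frac\eta2+o(\eta)\Big)N.$$

*Proof.* Discard the classes with $Y_i=\emptyset$, and order the rest by nonincreasing $|Y_i|$. Since $(1-\beta)^h\ge k^{-11}$, we have
$$k^{-11}\le\rho_1\le\dots\le\rho_r<1.$$

A vertex of $I_i$ outside $Y_i\cup W\cup Z$ lies in $P$ and has no neighbor in $Y_i$. The first $j$ classes contain at least $jN-kh-3N-h\ge(j-14)N$ such vertices. Put $a=\lceil(k+1)/2\rceil$ and $\lambda=\lceil k^{3/5}\rceil+14$. As $|P|\le aN$, property (b) gives
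$$\prod_{i=1}^j(1-\rho_i)\le1-\frac{j-\lambda}{a}\qquad(1\le j\le r). \tag{5}$$
The left side is positive, so $r<a+\lambda$.

We compare $(\rho_i)_{i\le r}$ with the sequence $(\sigma_i)_{i\le r}$ defined by
$$\sigma_i=k^{-11}\quad(i\le\lambda+1),\qquad\sigma_{\lambda+1+l}=\frac1{a-l+1}\quad(l\ge1).$$
Here $l\le a-2$, so every $\sigma_i$ lies in $(0,1)$. We claim that
$$\prod_{i=1}^j(1-\rho_i)\le\prod_{i=1}^j(1-\sigma_i)\qquad(1\le j\le r). \tag{6}$$
For $j\le\lambda+1$ this holds term by term. For $j=\lambda+1+l$ it follows from (5), because the right side of (6) equals
$$(1-k^{-11})^{\lambda+1}\Big(1-\frac la\Big)\ge\Big(1-\frac1a\Big)\Big(1-\frac la\Big)\ge1-\frac{j-\lambda}a.$$

Next we apply the standard majorization argument. Put $u_i=-\ln(1-\rho_i)$, $v_i=-\ln(1-\sigma_i)$ and $f(u)=\ln(1-e^{-u})$. The function $f$ is increasing and concave, so the numbers $f'(u_i)$ are positive and nonincreasing in $i$. By (6), all partial sums of $u_i-v_i$ are nonnegative. Concavity and summation by parts give
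$$\sum_i(\ln\rho_i-\ln\sigma_i)=\sum_i\big(f(u_i)-f(v_i)\big)\ge\sum_if'(u_i)(u_i-v_i)\ge0.$$
Therefore, by (2),
$$\beta\sum_i|Y_i|\le\sum_i\ln\frac1{\rho_i}\le11(\lambda+1)\ln k+\ln a!=(1+O(k^{-2/5}))\frac Dk.$$
Finally, $k^{-2/5}=o(\eta)$ and
$$\frac D{k\beta}=\frac{k+1}{k}\cdot\frac Dd\cdot\frac N2=(1-\eta+o(\eta))\frac N2.\qquad∎$$

**Theorem 4.3.** *Let $k$ be fixed and sufficiently large, and fix speeds with $s_1\ge2ks_2$. Unless* NP = RP*, no polynomial-time algorithm finds a schedule of length at most $(1+2/k^2)C^*_{\max}$ for all bipartite incompatibility graphs of degree at most $(1+\eta)D$.*

*Proof.* Let $Z_0$ be the set of vertices of degree greater than $\Delta-7$ in $R$. Obtain $G$ from $K+R$ by deleting the edges of $R$ that meet $Z_0$. Then $G$ always has degree at most $\Delta-2$.

**Yes-instances.** We show that $G$ is equitably $k$-colorable for every outcome of $R$. By (1) it suffices to split $G-W$ into independent sets of size $N$. Its sides have sizes $|A_0|=(p-3)N-x$ and $|B_0|=qN+x$, where
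$$0\le x=\frac N2-|W\cap B|\le\frac N2-3t=\Big(\frac12-\frac{3\eta}5+o(\eta)\Big)N.$$
On the other hand, (2) gives
$$\frac{\varphi(p-3,q)}\Delta\ge\frac{q\ln\big((p-4)!\big)}{(1+\eta)D}\ge\frac12-\frac\eta2-o(\eta).$$
Since $3/5>1/2+1/100$, Lemma 3.2 provides the required partition.

**No-instances.** Assume (a), (b) and (c), and suppose that $G$ has an $(h/2)$-near coloring. Adding $Z_0$ to its exceptional set gives an $h$-near coloring of $K+R$, with exceptional set $Z$. Call a class an *$A$-class* if it has at least $N/2$ vertices in $A$, and a *$B$-class* otherwise.

*Case 1: there are at most $p-1$ $A$-classes.* Then the $B$-classes contain at least $N/2-h$ vertices of $A\setminus Z$. Each $B$-class has at least $N/2-3t-3g-h\ge h$ vertices in $B_0\setminus Z$. By (a), it has fewer than $h$ vertices in $A\setminus Z$. Lemma 4.2 with $(P,Q)=(B_0,A)$ gives
$$N/2-h\le(1/2-\eta/2+o(\eta))N,$$
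which is impossible because $h=o(\eta N)$.

*Case 2: there are at least $p$ $A$-classes.* Then there are at most $q$ $B$-classes, so the $A$-classes contain at least $N/2-h$ vertices of $B\setminus Z$. Call an $A$-class *ordinary* if it has at least $h$ vertices in $A_0\setminus Z$, and *special* otherwise.

By (a), each ordinary class has fewer than $h$ vertices in $B\setminus Z$. Apply Lemma 4.2 to the ordinary classes with $(P,Q)=(A_0,B)$. It follows that the special classes contain at least $(1/2-o(1))\eta N$ vertices of $B\setminus Z$.

Each special class has at least $N/2-2h$ vertices in $W$, so there are at most six special classes. Each has at least $h$ vertices in $A\setminus Z$ and hence, by (a), fewer than $h$ in $B_0\setminus Z$. Since $6h+3g=o(\eta N)$, the special classes contain at least $(1/2-o(1))\eta N$ vertices of $(T_1\cup T_2\cup T_3)\setminus Z$.

Any two of the sets $T_i$ have at most $2\eta N/5$ vertices together. Thus, for every $i$, the special classes contain at least $(1/10-o(1))\eta N\ge6h$ vertices of $T_i\setminus Z$, and one of them contains at least $h$. This contradicts Lemma 2.3.

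**Conclusion.** Since $h/2=5N/k$, we have a randomized polynomial reduction to GAP$(k,\Delta-2,5)$. It is always correct on yes-instances, and correct with probability at least $1/2$ on no-instances. By Lemma 2.1, a $(1+2/k^2)$-approximation algorithm would give NP $\subseteq$ coRP. This implies NP = coNP, and hence NP = RP. ∎

## 5. Final remarks

In terms of the number $m$ of machines, Theorems 3.4 and 4.3 say the following for fixed large $m$. The degree bound $m$ of [7] can be raised to
$$\frac{m^2}2\ln\frac m{2e}-O(m^{5/3}\ln m),$$
and the assumption on $s_1$ can be dropped. Unless NP = RP, only the error term can be improved, even if that assumption is kept.

The same threshold governs equitable $k$-coloring, for large $k$, of bipartite graphs whose order is a multiple of $k$ and at least $k^5$. Up to degree $(1-\eta)D$ every such graph is colorable, by Lemma 3.3. At degree $(1+\eta)D$, the proof of Theorem 4.3 gives arbitrarily large graphs that are not colorable, with no complexity assumption. It also shows that deciding colorability is NP-hard under randomized reductions. This resembles the jump from trivial to NP-complete in satisfiability with few occurrences per variable [10].

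Two questions remain open. First, we do not know whether the reduction of Section 4 can be made deterministic; our deterministic reduction needs degree of order $k^4$. Secondly, the sharp estimates require $k$ to be large. For four machines with $s_1\ge12s_2$ and $s_2=s_3=s_4$, Theorem 2.4 shows that the problem solved in [7] becomes NP-hard at some constant degree, but we do not determine the least such degree.
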